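# Almost everywhere optimality conditions and the order of strict efficiency in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study constrained set-valued optimization problems on a separable Hilbert space, with separable Banach image spaces ordered by solid cones. No convexity, continuity or constraint qualification is imposed. Suppose that the bounded parts of the level sets lie in multiples of an ellipsoid whose semi-axes satisfy $\sum r_j^{m-1}<\infty$, where $m\ge2$. We prove that, for almost every linear perturbation, right-hand side and value (with respect to suitable Gaussian measures), every local weak efficient solution has a Kuhn–Tucker multiplier and satisfies the growth condition of strict efficiency of order $m$. For $m=2$, which covers all finite-dimensional decision spaces, the second-order Studniarski epiderivative exists at these solutions relative to the multiplier, and it is a coercive generalized quadratic form. The exponent $m-1$ is sharp, even for convex scalar problems and any distribution of the perturbation. For level sets bounded in $H^s(\mathbb T^d)$, an order $m\ge2$ in $L^2$ can be guaranteed in this sense exactly when $m>1+d/s$.

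**Keywords** Studniarski epiderivative · Set-valued optimization problem · Strict efficient solution · Weak efficient solution · Kuhn–Tucker multiplier · Gaussian measure

**Mathematics Subject Classification** 46G05 · 49J53 · 90C29 · 90C46 · 90C48

## 1 Introduction

A strict solution of order $m$ is one from which the objective moves away at least like the $m$th power of the distance. Studniarski [26] characterized such points of scalar problems by lower directional derivatives, and Flores-Bazán and Jiménez [14] studied strict efficiency for set-valued maps. The underlying tangent object is the $m$th-order Studniarski set of a set $\Omega$ at $(x_0,w_0)$,

$$S^m_\Omega(x_0,w_0):=\{(u,v)\mid \exists \tau_n\to0^+,\ \exists (u_n,v_n)\to(u,v),\ (x_0+\tau_nu_n,\,w_0+\tau_n^mv_n)\in\Omega\}.$$

Following the first-order construction of Jahn and Rauh [16], Anh [1] defined the Studniarski epiderivative as the map whose epigraph is the Studniarski set of the epigraph. That paper derives a multiplier rule for weak efficient solutions under generalized convexity. It also shows that, for stable data in finite dimensions, the strict form of the rule implies strict efficiency of order $m$.

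Three questions remain. The epiderivative is assumed to exist, and an existence result is given only for real-valued objectives. The multiplier depends on convexity. Finally, nothing tells us whether a weak efficient solution can be expected to be strict, or of which order.

Pointwise answers need hypotheses on the data, so it is natural to ask what happens for almost every perturbation. In finite dimensions, second-order sufficient conditions hold generically for smooth programs [24] and for semialgebraic ones [10]. Generic quadratic growth of scalar functions follows from Alexandrov's theorem, see [11]. For generic smooth vector problems, see [15, 18].

Less is known for nonsmooth problems in infinite dimensions. Stegall's principle [25] gives well-posedness without a rate, see also [21] for vector problems. In Hilbert spaces, quadratic growth holds for a dense set of linear perturbations, by duality from [13]. However, the Fréchet form of Alexandrov's theorem fails there [7]; see [5] for second derivatives of convex functions on spaces with a measure.

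In this paper, we answer the three questions in the almost everywhere sense, for data with no regularity.

- At almost every value and right-hand side, one Kuhn–Tucker multiplier serves all orders (Theorem 4.1).
- After a Gaussian linear perturbation, the order of strict efficiency is controlled by the compactness of the level sets. Semi-axes with $\sum r_j^{m-1}<\infty$ give growth of order $m$ (Theorem 4.2).
- If $\sum r_j<\infty$, the second-order Studniarski set at these solutions is described exactly by the multiplier and one quadratic form (Theorem 4.3).
- The summability condition is necessary for $m=2$, and its exponent is sharp for every $m\ge2$ (Theorem 4.4).

Thus orders higher than two are unavoidable in infinite dimensions, even generically. To our knowledge, the generic order has not been determined before in this setting, even for convex scalar problems.

Sect. 2 fixes the problem and the notion of a negligible set. Sect. 3 studies value functions, and Sect. 4 derives the optimality conditions and their sharpness.

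## 2 Preliminaries

Let $X$ be a separable real Hilbert space, and $Y\neq\{0\}$, $Z$ be separable Banach spaces. Let $C\subseteq Y$ and $D\subseteq Z$ be pointed closed convex cones with nonempty interiors. The unconstrained case $Z=\{0\}$ is allowed. We fix $c_0\in\operatorname{int}C$ and put

$$W:=Y\times Z,\qquad K:=C\times D,\qquad e:=(c_0,0)\in K.$$

Products carry the sum norm, and $K^*$ is the dual cone of $K$.

Let $S\subseteq X$, $F:S\to2^Y$ and $G:S\to2^Z$ be arbitrary. For $a\in X$ and $b\in Z$, consider

$$(\mathrm{SOP})_{a,b}\quad\begin{cases}\operatorname{Min}\ F_a(x):=F(x)+\langle a,x\rangle c_0,\\ \text{s.t. } x\in S,\quad G(x)\cap(b-D)\ne\emptyset .\end{cases}$$

Its feasible set is denoted by $A_b$. The epigraph of $(F_a,G)$ is

$$\Omega_a:=\{(x,w)\mid x\in S,\ w\in F_a(x)\times G(x)+K\}.$$

**Definition 2.1** Let $x_0\in A_b$, $y_0\in F_a(x_0)$ and $m\ge1$.

(i) The pair $(x_0,y_0)$ is a *local weak efficient solution* if $(F_a(x)-y_0)\cap(-\operatorname{int}C)=\emptyset$ for all $x\in A_b$ near $x_0$.

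(ii) It has *growth of order $m$* if there is $\alpha>0$ with $\operatorname{dist}(y_0,F_a(x)+C)\ge\alpha\|x-x_0\|^m$ for all $x\in A_b$ near $x_0$.

(iii) [14] It is a *local strict efficient solution of order $m$* if it has growth of order $m$ and $y_0$ is an efficient point of $F_a(x_0)$.

For a weak efficient solution, the last requirement in (iii) is automatic when $F$ is single-valued or $Y=\mathbb R$. We always write $w_0:=(y_0,b)$. The sets $S^m_{\Omega_a}(x_0,w_0)$ are closed and stable under addition of $\{0\}\times K$.

**Definition 2.2** Let $\lambda\in K^*$ with $\langle\lambda,e\rangle=1$. A function $Q:X\to\mathbb R\cup\{+\infty\}$ is the *$m$th-order Studniarski epiderivative of $(F_a,G)$ at $(x_0,w_0)$ relative to $\lambda$* if

$$S^m_{\Omega_a}(x_0,w_0)=\{(u,v)\mid\langle\lambda,v\rangle\ge Q(u)\}.$$

This is the definition of [1] with $K$ replaced by the half-space $\{\lambda\ge0\}$. The two coincide when $W=\mathbb R$. Remark 4.2 shows that the replacement is forced otherwise.

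Let $\mu$ be a product of nondegenerate Gaussian measures on $Y$ and $Z$. By the Cameron–Martin theorem [4], translations by the elements of a dense subspace $W_\infty\subseteq W$ preserve $\mu$-null sets. We fix $k\in W_\infty$ such that

$$k+v\in K\quad\text{whenever }\|v\|\le2. \tag{1}$$

Let $\nu$ be a Borel probability measure on $X$, the distribution of the perturbation. The Dirac measure at $0$ leaves the objective unperturbed.

**Definition 2.3** A set $\mathcal N\subseteq X\times W$ is *negligible* if $\mathcal N+\mathbb R(0,e)$ is contained in a Borel set of $\nu\otimes\mu$-measure zero.

*Remark 2.1* If $Y=\mathbb R$, excluding a negligible set of triples $(a,y_0,b)$ means excluding a null set of pairs $(a,b)$, with no restriction on $y_0$.

Now let $Y=\mathbb R^p$. For almost every $(a,b)$, the excluded values project along $c_0$ onto a Lebesgue null subset of a hyperplane. Local weak efficient values lie on countably many Lipschitz graphs over this hyperplane. Hence the excluded ones have zero $(p-1)$-dimensional Hausdorff measure.

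**Lemma 2.1** *Let $L\subseteq X\times W$ be a finite-dimensional subspace whose translations preserve the null sets of $P:=\nu\otimes\mu$, and let $T$ be a Borel set.*

(i) *If $T$ meets every translate of $L$ in a Lebesgue null set, then $P(T)=0$.*

(ii) *For almost every $\zeta\in T$, the origin is a density point of $\{l\in L\mid\zeta+l\in T\}$.*

*Proof* In (i), Fubini's theorem gives $\int_LP(T-l)\,dl=0$. So some translate of $T$ is null, and hence so is $T$. For (ii), apply (i) and the Lebesgue density theorem to the Borel set of points of $T$ where the assertion fails. □

Our only hypothesis on the data is the following, where $m\ge2$ is real.

**Assumption $(H_m)$** There are an orthonormal basis $(\varphi_j)$ of $X$ and numbers $r_j>0$ with $\sum_jr_j^{m-1}<\infty$ such that, for every $w\in W$, each bounded subset of the level set $\{x\mid(x,w)\in\Omega_0\}$ lies in a multiple of

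$$E:=\Big\{x\in X\ \Big|\ \sum_jx_j^2/r_j^2\le1\Big\},\qquad x_j:=\langle x,\varphi_j\rangle .$$

The ellipsoid $E$ is compact. We denote by $\gamma$ the Gaussian measure on $X$ under which the coordinates $a_j$ are independent and centered, with variances $r_j^{m-1}$. Put $X_N:=\operatorname{span}\{\varphi_j\mid j\le N\}$ and $X_\infty:=\bigcup_NX_N$. Translations by $X_\infty$ preserve $\gamma$-null sets.

If $\dim X<\infty$, then $(H_2)$ always holds and $\gamma$ is equivalent to Lebesgue measure.

We use three classical facts about real functions on $\mathbb R^n$.

- (F1) A function that is nonincreasing in each variable is differentiable almost everywhere [8].
- (F2) A concave function has a second-order Taylor expansion almost everywhere (Alexandrov's theorem [12]).
- (F3) Concave functions that converge locally in measure to a continuous function converge locally uniformly. This follows from [22, Theorem 10.8] by passing to subsequences.

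## 3 Almost everywhere expansions of value functions

In this section, $U\subseteq X$ is a fixed set contained in the ball of radius $R$ about the origin. We use the value function of the Pascoletti–Serafini scalarization [20],

$$V(a,w)=V_U(a,w):=\inf\{s\mid(x,w+se)\in\Omega_a\text{ for some }x\in U\}\in[-\infty,+\infty].$$

It satisfies $V(a,w+se)=V(a,w)-s$, and it is nonincreasing in $w$ for the order given by $K$. Moreover,

$$V(a+h,w)=\inf\{s+\langle h,x\rangle\mid x\in U,\ (x,w+se)\in\Omega_a\}. \tag{2}$$

Hence $V(\cdot,w)$ is either identically $\pm\infty$, or finite, concave and $R$-Lipschitz.

The properties of $V$ studied below are unchanged when $w$ is replaced by $w+se$. So the set where one of them fails is negligible as soon as it is null. We first settle measurability.

**Lemma 3.1** *There is a Borel function $\widetilde V$ with the monotonicity, concavity and Lipschitz properties of $V$ such that*

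$$\widetilde V(a,w')\le V(a,w)\le\widetilde V(a,w)\quad\text{whenever }w'-w\in\operatorname{int}K. \tag{3}$$

*Moreover, $V=\widetilde V$ on $X\times W'$ for a Borel set $W'$ with $\mu(W')=1$.*

*Proof* Put $\widetilde V(a,w):=\lim_{\rho\to0^+}V(a,w-\rho k)$. The listed properties pass to this monotone limit, and (3) follows from monotonicity.

If $w_n\to w$ and $\rho>0$, then (3) gives $\widetilde V(a,w_n)\le V(a,w-\rho k)$ for large $n$. Together with the Lipschitz property, this shows that $\widetilde V$ is upper semicontinuous, hence Borel.

Let $W'$ consist of the points $w$ with $\widetilde V(a,w+k/i)\to\widetilde V(a,w)$ as $i\to\infty$, for all $a$ in a fixed countable dense set. By monotonicity, its complement meets each line parallel to $k$ in a countable set. So $\mu(W')=1$ by Lemma 2.1. For $w\in W'$, (3) gives $V(a,w)=\widetilde V(a,w)$ for a dense set of $a$, and hence for all $a$. □

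The next result is a parametric form of the differentiability theorem for cone-monotone functions [6]. We include the proof because it is used again.

**Proposition 3.1** *For every $(a,w)$ outside a negligible set with $V(a,w)$ finite, there is $\lambda\in K^*$ with $\langle\lambda,e\rangle=1$ such that*

$$V(a,w+\rho_nv_n)=V(a,w)-\rho_n\langle\lambda,v\rangle+o(\rho_n)\quad\text{whenever }\rho_n\to0^+,\ v_n\to v. \tag{4}$$

*Proof* Choose $k_1=k,k_2,\dots$ in $W_\infty$ with dense span. Let $\mathcal D$ be their rational span, and $L_n$ the real span of the first $n$ of them.

By (1), $K$ contains a basis of $L_n$. So (F1) applies to $\arctan\widetilde V(a,\cdot)$ on every translate of $L_n$. By Lemma 2.1(i), at almost every $(a,w)$ where $\widetilde V$ is finite, the limits

$$g(v):=\lim_{i\to\infty}i\big(\widetilde V(a,w+v/i)-\widetilde V(a,w)\big),\qquad v\in\mathcal D,$$

exist in $\mathbb R$ and are additive in $v$. Fix such a point with $w\in W'$.

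We have $g\le0$ on $\mathcal D\cap K$, so (1) gives $|g(v)|\le-g(k)$ for $v\in\mathcal D$ with $\|v\|\le2$. Thus $-g$ extends to some $\lambda\in W^*$.

Let $\rho_n\to0^+$, $v_n\to v$ and $i_n:=\lceil1/\rho_n\rceil$. Take $v^\pm\in\mathcal D$ with $v^+-v$ and $v-v^-$ in $\operatorname{int}K$. Since $i_n\rho_nv_n\to v$, (3) gives, for large $n$ and all $a'\in X$,

$$\widetilde V(a',w+v^+/i_n)\le V(a',w+\rho_nv_n)\le\widetilde V(a',w+v^-/i_n). \tag{5}$$

As $v^\pm$ can be taken arbitrarily close to $v$, (4) follows. Taking $v\in K$ and $v=e$ in (4) gives $\lambda\in K^*$ and $\langle\lambda,e\rangle=1$. □

We next show that growth on the feasible set extends to infeasible points almost everywhere. This replaces a constraint qualification.

**Definition 3.1** Let $\Phi:X\to[0,+\infty]$. We call $(a,w)$ a *$\Phi$-point* if $V(a,w)$ is finite and $\Phi(x-x')\le s-V(a,w)$ whenever $x,x'\in U$ and both $(x,w+se)$ and $(x',w+se)$ belong to $\Omega_a$.

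**Proposition 3.2** *Fix $\Phi$. For every $\Phi$-point $(a,w_0)$ outside a negligible set with $V(a,w_0)=0$, there are $\kappa,\delta>0$ such that*

$$\Phi(x-x_0)\le\kappa\|w-w_0\|$$

*whenever $x,x_0\in U$, both $(x,w)$ and $(x_0,w_0)$ belong to $\Omega_a$, and $\|w-w_0\|<\delta$.*

*Proof* Let $T$ be the set of $\Phi$-points, which we may assume nonempty. It is invariant along $(0,e)$. By Lemma 2.1(i), the Lipschitz function $\operatorname{dist}(\cdot,T)$ is differentiable along $(0,k)$ outside a negligible set. At a point of $T$ this derivative is zero. So we may assume (4) at $(a,w_0)$, and also

$$\operatorname{dist}((a,w_0+\rho k),T)=o(\rho).$$

Let $\|w-w_0\|<\rho<\delta$, with $\delta$ small. Choose $(a',w')\in T$ with $\|a'-a\|+\|w'-w_0-\rho k\|\le\rho$. By (1), the vectors $w'-w$, $w'-w_0$ and $w_0+2\rho k-w'$ lie in $K$. Hence $(x,w'+R\rho e)$ and $(x_0,w'+R\rho e)$ belong to $\Omega_{a'}$. Therefore

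$$\Phi(x-x_0)\le R\rho-V(a',w')\le2R\rho-V(a,w_0+2\rho k)\le\big(2R+2\langle\lambda,k\rangle+1\big)\rho .$$

Let $\rho$ decrease to $\|w-w_0\|$. □

For the rest of the section, $\nu=\gamma$. The following expansion has the scaling of the second-order Studniarski set. For finite-dimensional $a$ and scalar $w$, it is Krylov's parabolic form of Alexandrov's theorem [17].

**Proposition 3.3** *For every $(a,w)$ outside a negligible set with $V(a,w)$ finite, there are a linear form $p$ and a nonnegative quadratic form $q$ on $X_\infty$ such that, with $\lambda$ as in* (4),

$$V(a+\tau_nh,w+\tau_n^2v_n)=V(a,w)+\tau_np(h)-\tau_n^2\Big(\tfrac12q(h)+\langle\lambda,v\rangle\Big)+o(\tau_n^2) \tag{6}$$

*whenever $h\in X_\infty$, $\tau_n\to0^+$ and $v_n\to v$.*

*Proof* By (F2) and Lemma 2.1(i), at almost every point where $\widetilde V$ is finite there are $p,q$ such that, on each $X_N$,

$$\widetilde V(a+h,w)=\widetilde V(a,w)+p(h)-\tfrac12q(h)+o(\|h\|^2). \tag{7}$$

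For $v\in\mathcal D$, rationals $\beta$ and $\eta>0$, and $i_0\in\mathbb N$, let $T$ be the Borel set of points where $\widetilde V$ is finite and

$$\big|i\big(\widetilde V(a,w+v/i)-\widetilde V(a,w)\big)-\beta\big|\le\eta\quad\text{for all }i\ge i_0 .$$

There are countably many such sets. By Lemma 2.1(ii), we may assume that $(a,w)$ is a density point, along every $X_N\times\{0\}$, of each one that contains it. We also assume (7) and the properties used in the proof of Proposition 3.1.

Fix $v\in\mathcal D$ and $N$. For large $i$, the functions

$$\Delta_i(h):=i\Big(\widetilde V(a+h/\sqrt i,\,w+v/i)-\widetilde V(a,w)-p(h)/\sqrt i\Big),\qquad h\in X_N,$$

are finite and concave. Given $\eta$, choose $\beta$ with $|\beta+\langle\lambda,v\rangle|<\eta$, and then $i_0$ such that $(a,w)\in T$. For $h$ in a fixed ball with $(a+h/\sqrt i,w)\in T$, (7) gives, uniformly in $h$,

$$\big|\Delta_i(h)+\tfrac12q(h)+\langle\lambda,v\rangle\big|\le2\eta+o(1).$$

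The other points of the ball have measure tending to zero. So $\Delta_i\to-\frac12q-\langle\lambda,v\rangle$ locally in measure, and by (F3) locally uniformly.

For general $v$, use (5) with $\rho_n=\tau_n^2$ and $a'=a+\tau_nh$. Since $\tau_n\sqrt{i_n}\to1$, letting $v^\pm\to v$ gives (6). □

Proposition 3.3 controls only finitely many directions at a time. The main step is a bound that is uniform over all directions.

Choose $\theta_j\ge1$ with $\sum_j\theta_j^2r_j^{m-1}<\infty$, and with $\theta_j\to\infty$ if $\dim X=\infty$. Put

$$\omega_j:=\theta_jr_j^{m-2},\qquad|x|_\omega^2:=\sum_j\omega_jx_j^2,\qquad|h|_*^2:=\sum_jh_j^2/\omega_j,\qquad\Theta(a)^2:=\sum_j\theta_j^2a_j^2 .$$

Under $\gamma$, the function $\Theta$ is the norm of a Gaussian vector in $X$. So $\exp\Theta$ is integrable, by Fernique's theorem [4].

**Lemma 3.2** *Let $\psi:E\to\mathbb R\cup\{+\infty\}$ be bounded below and not identically $+\infty$. Put $f(a):=\inf_{x\in E}(\psi(x)+\langle a,x\rangle)$. For $\varepsilon>0$, let $\Gamma$ be the set of $a\in X$ such that*

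$$f(a+h)+f(a-h)-2f(a)\ge-|h|_*^2/\varepsilon\quad\text{for all }h\in X_\infty .$$

*Then $\gamma(X\setminus\Gamma)\le\int(\exp(\varepsilon\Theta)-1)\,d\gamma$. This bound tends to $0$ with $\varepsilon$.*

*Proof* Replacing $\psi$ by its lower semicontinuous hull does not change $f$, so let $\psi$ be lower semicontinuous. Define $\Gamma_N$ like $\Gamma$, but with $h\in X_N$. These closed sets decrease to $\Gamma$, so it suffices to prove the bound for $\Gamma_N$.

Fix $a''\in X_N^\perp$ and put $Jx:=\sum_{j\le N}\omega_jx_j\varphi_j$. Let $\Lambda$ be the set of $a'\in X_N$ for which some $\xi\in E$ satisfies, with $a=a'+a''$,

$$\psi(x)+\langle a,x\rangle\ge\psi(\xi)+\langle a,\xi\rangle+\tfrac\varepsilon2\langle J(x-\xi),x-\xi\rangle\quad\text{for all }x\in E. \tag{8}$$

The set $\Lambda$ is closed because $E$ is compact. For $h\in X_N$, (8) implies

$$f(a\pm h)\ge f(a)\pm\langle h,\xi\rangle-|h|_*^2/(2\varepsilon).$$

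Hence $\Lambda+a''\subseteq\Gamma_N$.

Take two pairs $(a',\xi)$ satisfying (8), with differences $\Delta a$ and $\Delta\xi$. Testing each inequality at the other point and adding gives $\langle\Delta a,\Delta\xi\rangle\le-\varepsilon\langle J\Delta\xi,\Delta\xi\rangle$. Therefore

$$|\Delta a+\varepsilon J\Delta\xi|_*^2=|\Delta a|_*^2+2\varepsilon\langle\Delta a,\Delta\xi\rangle+\varepsilon^2\langle J\Delta\xi,\Delta\xi\rangle\le|\Delta a|_*^2 .$$

So $\Psi(a'):=a'+\varepsilon J\xi$ is a well-defined map $\Lambda\to X_N$, nonexpansive for the Euclidean norm $|\cdot|_*$.

The map $\Psi$ is onto. Given $z\in X_N$, let $\xi$ minimize $\psi(x)+\langle z+a'',x\rangle-\frac\varepsilon2\langle Jx,x\rangle$ over $E$. Completing the square shows that (8) holds for $a':=z-\varepsilon J\xi$.

Let $\pi$ be the density of the marginal of $\gamma$ on $X_N$. Since $\omega_j/r_j^{m-1}=\theta_j/r_j$ and $\xi\in E$,

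$$\frac{\pi(\Psi(a'))}{\pi(a')}\le\exp\Big(-\varepsilon\sum_{j\le N}\theta_ja_j\frac{\xi_j}{r_j}\Big)\le\exp(\varepsilon\Theta(a)).$$

A nonexpansive map has Jacobian at most one. The area formula [12] thus gives

$$1=\int_{X_N}\pi\le\int_\Lambda\pi(\Psi(a'))\,da'\le\int_\Lambda\exp(\varepsilon\Theta(a'+a''))\,\pi(a')\,da' .$$

Enlarging $\Lambda$ to the section of $\Gamma_N$ and integrating over $a''$, we get

$$1\le\int_{\Gamma_N}\exp(\varepsilon\Theta)\,d\gamma\le\gamma(\Gamma_N)+\int(\exp(\varepsilon\Theta)-1)\,d\gamma .$$

The last integral tends to $0$ with $\varepsilon$ by dominated convergence. □

*Remark 3.1* The map $\Psi$ comes from the sliding paraboloid form of the Alexandrov–Bakelman–Pucci method, see [23]. The point here is that the Gaussian weight makes the estimate independent of $N$. Related estimates at one fixed scale are the isolation lemma [19] and the stability lemma for Gaussian perturbations in [3].

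**Proposition 3.4** *Let $U\subseteq nE$ for some $n\in\mathbb N$. For every $(a,w)$ outside a negligible set with $V(a,w)$ finite, there is $M\in\mathbb N$ such that*

$$V(a+h,w)+V(a-h,w)-2V(a,w)\ge-M|h|_*^2\quad\text{for all }h\in X_\infty . \tag{9}$$

*Such a point is a $\Phi$-point for $\Phi=|\cdot|_\omega^2/(8M)$.*

*Proof* If $V(\cdot,w)$ is finite, then (2) shows that $V(\cdot,w)/n$ has the form of $f$ in Lemma 3.2. So (9) holds with some $M$ for $\gamma$-almost every $a$. On $X\times W'$, condition (9) defines a Borel set, since it suffices to test rational $h$. Fubini's theorem gives the first assertion.

Let $x,x',s$ be as in Definition 3.1. By (2), $V(a-h,w)\le s-\langle h,x\rangle$ and $V(a+h,w)\le s+\langle h,x'\rangle$. With (9), this yields

$$\langle h,x-x'\rangle-M|h|_*^2\le2(s-V(a,w)).$$

The supremum of the left side over $h\in X_\infty$ is $|x-x'|_\omega^2/(4M)$. □

## 4 Applications to optimality conditions

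Let $\mathcal B$ be a countable base of open balls of $X$. The first theorem needs neither $(H_m)$ nor a perturbation of the objective.

**Theorem 4.1** *Let $\nu$, $S$, $F$, $G$ be arbitrary. There is a negligible set such that the following holds for every local weak efficient solution $(x_0,y_0)$ of $(\mathrm{SOP})_{a,b}$ with $(a,w_0)$ outside it.*

(i) *There is $\lambda=(c^*,d^*)\in C^*\times D^*$ with $\langle c^*,c_0\rangle=1$ such that, for all integers $l\ge1$,*

$$\langle c^*,y\rangle+\langle d^*,z\rangle\ge0\quad\text{for all }(u,(y,z))\in S^l_{\Omega_a}(x_0,w_0), \tag{10}$$

$$\langle d^*,z_0-b\rangle=0\quad\text{for all }z_0\in G(x_0)\cap(b-D). \tag{11}$$

(ii) *For each integer $m\ge1$, the solution has growth of order $m$ if and only if, for some $\kappa>0$,*

$$\|x-x_0\|^m\le\kappa\|w-w_0\|\quad\text{for all }(x,w)\in\Omega_a\text{ near }(x_0,w_0). \tag{12}$$

*If $\dim X<\infty$, this holds if and only if $(u,0)\notin S^m_{\Omega_a}(x_0,w_0)$ for all $u\ne0$.*

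*Proof* Discard the negligible sets of Propositions 3.1 and 3.2 for all $U\in\mathcal B$ and all $\Phi=\|\cdot\|^m/i$ with $m,i\in\mathbb N$.

Choose $U\in\mathcal B$ containing $x_0$ on which the solution is weakly efficient. If $x\in U$, $s<0$ and $(x,w_0+se)\in\Omega_a$, then $x\in A_b$ and $F_a(x)$ meets $y_0-\operatorname{int}C$, which is impossible. Since $(x_0,w_0)\in\Omega_a$, we get $V(a,w_0)=0$.

(i) Take $\lambda$ from (4). If $(x_0+\tau_nu_n,w_0+\tau_n^lv_n)\in\Omega_a$ with $\tau_n\to0^+$ and $(u_n,v_n)\to(u,v)$, then $V(a,w_0+\tau_n^lv_n)\le0$ for large $n$. So $\langle\lambda,v\rangle\ge0$, which is (10).

For $0\le t\le1$, the point $(x_0,(y_0,b+t(z_0-b)))$ lies in $\Omega_a$. Thus (10) gives $\langle d^*,z_0-b\rangle\ge0$. The reverse inequality holds because $z_0-b\in-D$.

(ii) Suppose that the solution has growth of order $m$, and choose $U$ so small that the growth inequality holds on it. If $x\in U$ and $(x,w_0+se)\in\Omega_a$, then $s\ge0$ and $\alpha\|x-x_0\|^m\le s\|c_0\|$. So $(a,w_0)$ is a $\Phi$-point for $\Phi=\|\cdot\|^m/i$, where $i\ge2^m\|c_0\|/\alpha$. Proposition 3.2 gives (12). Conversely, (12) with $w=(y,b)$ gives the growth.

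Clearly, (12) excludes $(u,0)\in S^m_{\Omega_a}(x_0,w_0)$ for $u\ne0$. If (12) fails, there are $(x_n,w_n)\to(x_0,w_0)$ in $\Omega_a$ with $\|x_n-x_0\|^m>n\|w_n-w_0\|$. Put $\tau_n:=\|x_n-x_0\|$. When $\dim X<\infty$, a subsequence yields $(u,0)\in S^m_{\Omega_a}(x_0,w_0)$ with $\|u\|=1$. □

*Remark 4.1* The Studniarski set at $(x_0,(y_0,z_0))$ is contained in the one at $(x_0,w_0)$, because $b-z_0\in D$. So (10) and (11) give the Kuhn–Tucker conclusion of [1, Theorem 4.1] outside a negligible set, without convexity. The idea of obtaining multipliers from the differentiability of a monotone value function goes back to Clarke [9].

We now state the main result.

**Theorem 4.2** *Let $m\ge2$, assume $(H_m)$, and take $\nu=\gamma$. There is a negligible set such that every local weak efficient solution $(x_0,y_0)$ of $(\mathrm{SOP})_{a,b}$ with $(a,w_0)$ outside it has the following properties.*

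(i) *It satisfies* (12) *and has growth of order $m$. Hence it is a local strict efficient solution of order $m$, provided that $y_0$ is an efficient point of $F_a(x_0)$.*

(ii) *It has a multiplier $\lambda$ as in Theorem* 4.1(i) *such that*

$$\langle\lambda,v\rangle>0\quad\text{for all }(u,v)\in S^2_{\Omega_a}(x_0,w_0)\text{ with }u\ne0. \tag{13}$$

*Proof* Discard the negligible sets of Propositions 3.1–3.4 for all $U=B\cap nE$ and $\Phi=|\cdot|_\omega^2/(8M)$, where $B\in\mathcal B$ and $n,M\in\mathbb N$.

Choose $B\in\mathcal B$ containing $x_0$ on which the solution is weakly efficient, and let $R:=\sup_{x\in B}\|x\|$. Suppose that $(x,w)\in\Omega_a$, $x\in B$ and $\|w-w_0\|\le1$. By (1), $(x,w_0+k+R\|a\|e)\in\Omega_0$. By $(H_m)$, all these points $x$ lie in one set $nE$. Put $U:=B\cap nE$.

Then every $(x,w)\in\Omega_a$ near $(x_0,w_0)$ has $x\in U$. As in the proof of Theorem 4.1, $V(a,w_0)=0$, and the functional $\lambda$ in (4) satisfies (10) and (11).

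(i) By Propositions 3.4 and 3.2, there are $\kappa,\delta>0$ with

$$|x-x_0|_\omega^2\le\kappa\|w-w_0\|\quad\text{whenever }(x,w)\in\Omega_a,\ x\in U,\ \|w-w_0\|<\delta. \tag{14}$$

For $\xi:=x-x_0\in2nE$, Hölder's inequality gives

$$\|\xi\|^2=\sum_j\big(r_j^{m-2}\xi_j^2\big)^{2/m}\big(\xi_j^2/r_j^2\big)^{1-2/m}\le|\xi|_\omega^{4/m}(2n)^{2-4/m}.$$

Thus $\|\xi\|^m\le(2n)^{m-2}|\xi|_\omega^2$. Now (12) follows from (14), and taking $w=(y,b)$ gives the growth.

(ii) By (2), $V(a+h,w_0)\le\langle h,x_0\rangle$ for all $h$. So $p(h)=\langle h,x_0\rangle$ in (6).

Let $(u,v)\in S^2_{\Omega_a}(x_0,w_0)$, with defining sequences $\tau_i,u_i,v_i$. For $h\in X_\infty$ and large $i$, (2) gives

$$V(a-\tau_ih,w_0+\tau_i^2v_i)\le-\tau_i\langle h,x_0+\tau_iu_i\rangle .$$

Comparing this with (6), we obtain

$$\langle\lambda,v\rangle\ge\langle h,u\rangle-\tfrac12q(h)\quad\text{for all }h\in X_\infty . \tag{15}$$

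If $u\ne0$, the right side is positive for a suitable small multiple $h$ of a basis vector. □

For $m=2$, inequality (15) describes the whole Studniarski set.

**Theorem 4.3** *Assume $(H_2)$, which is automatic if $\dim X<\infty$, and take $\nu=\gamma$. At every solution covered by Theorem* 4.2, *the second-order Studniarski epiderivative of $(F_a,G)$ relative to $\lambda=(c^*,d^*)$ exists. It has the form*

$$Q(u)=\sup_{h\in X}\Big(\langle h,u\rangle-\tfrac12\langle Hh,h\rangle\Big),$$

*where $H$ is a bounded, self-adjoint, positive semidefinite operator. In particular, $Q\ge\alpha\|\cdot\|^2$ for some $\alpha>0$. Moreover, the restriction of $F_a$ to the feasible set satisfies*

$$S^2_{\operatorname{epi}(F_a|A_b)}(x_0,y_0)=\{(u,y)\mid\langle c^*,y\rangle\ge Q(u)\}. \tag{16}$$

*Proof* We keep the notation of the preceding proof and write $\Sigma:=S^2_{\Omega_a}(x_0,w_0)$.

Here $\omega_j=\theta_j\ge1$, so (6) and (9) give $q(h)\le M\|h\|^2$. Hence $q(h)=\langle Hh,h\rangle$ for an operator $H$ as stated, and $Q\ge\|\cdot\|^2/(2M)$. By (15),

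$$\Sigma\subseteq\{(u,v)\mid\langle\lambda,v\rangle\ge Q(u)\}. \tag{17}$$

For the reverse inclusion, fix $h\in X_\infty$ and $v\in W$. By (2) and (6), for small $\tau>0$ there are $x_\tau\in U$ and $s_\tau\in\mathbb R$ with

$$(x_\tau,w_0+\tau^2(v+s_\tau e))\in\Omega_a,\qquad\big|\tau^2s_\tau-\tau\langle h,x_\tau\rangle-V(a-\tau h,w_0+\tau^2v)\big|\le\tau^3 .$$

Put $u_\tau:=(x_\tau-x_0)/\tau$. By (6),

$$s_\tau-\langle h,u_\tau\rangle\to-\tfrac12\langle Hh,h\rangle-\langle\lambda,v\rangle . \tag{18}$$

Since $U$ is bounded, $\tau^2s_\tau\to0$, so (14) applies. For some $\kappa'$ independent of $\tau$, it gives

$$\|u_\tau\|^2\le|u_\tau|_\omega^2\le\kappa\|v+s_\tau e\|\le\kappa'(1+\|u_\tau\|).$$

Thus $|u_\tau|_\omega$ is bounded. By the choice of $\theta_j$, sets bounded for $|\cdot|_\omega$ are relatively compact in $X$. So $(u_\tau,s_\tau)\to(u,s)$ along a sequence $\tau\to0^+$, and $(u,v+se)\in\Sigma$.

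By (18) and (17),

$$\langle h,u\rangle-\tfrac12\langle Hh,h\rangle=\langle\lambda,v+se\rangle\ge Q(u).$$

So $h$ attains the supremum defining $Q(u)$. It follows that $u=Hh$ and $s=Q(Hh)-\langle\lambda,v\rangle$. If $\langle\lambda,v\rangle\ge Q(Hh)$, then $s\le0$, and therefore $(Hh,v)\in\Sigma$.

Now take any $(u,v)$ with $\langle\lambda,v\rangle\ge Q(u)$. As $Q(u)$ is finite, $|\langle h,u\rangle|\le\sqrt{2Q(u)}\,\|H^{1/2}h\|$ for all $h$. Hence $u=H^{1/2}\zeta$ for some $\zeta$ in the closure of the range of $H^{1/2}$, and $Q(u)=\frac12\|\zeta\|^2$.

Choose $h_i\in X_\infty$ with $H^{1/2}h_i\to\zeta$. Then $Hh_i\to u$ and $Q(Hh_i)\to Q(u)$. The points $(Hh_i,\,v+|Q(Hh_i)-Q(u)|e)$ belong to the closed set $\Sigma$ and tend to $(u,v)$. So equality holds in (17).

In (16), the inclusion "$\subseteq$" follows from (17) with $v=(y,0)$. Conversely, let $\langle c^*,y\rangle\ge Q(u)$, $d_0\in\operatorname{int}D$ and $t>0$. Put $y_t:=y+t\langle d^*,d_0\rangle c_0$. Then $(u,(y_t,-td_0))\in\Sigma$.

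The $Z$-components of a defining sequence eventually lie in $-D$, so the corresponding points of $X$ are feasible. Hence $(u,y_t)$ belongs to the left side of (16). Let $t\to0^+$. □

*Remark 4.2* (i) The function $Q$ is a quadratic form on the range of $H^{1/2}$ and equals $+\infty$ elsewhere. For $Y=\mathbb R$ and $c_0=1$, (16) says that the constrained objective has the epiderivative $Q$, with this domain, in the original sense of [1].

(ii) The section of $\Sigma$ at $u=0$ is the half-space $\{\lambda\ge0\}$. So the normalized multiplier in (10) is unique. If $\dim W\ge2$, this section is not a translate of the pointed cone $K$, and the second-order epiderivative with respect to $K$ does not exist at $(x_0,w_0)$.

(iii) Condition (13) is the strict multiplier inequality of [1, Theorem 4.2], written for the Studniarski set.

*Remark 4.3* The efficient values of a particular problem may all be exceptional. Theorem 4.2 still gives information when applied to $F+C$. For almost every $(a,b)$ and almost every reference point, each local solution of the Pascoletti–Serafini problem then has growth of order $m$. This growth passes from $y_0\in F_a(x_0)+C$ to every point of $F_a(x_0)\cap(y_0-C)$.

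The next example shows that exceptional right-hand sides occur, and that (13) needs the linear perturbation.

*Example 4.1* Let $Y=Z=\mathbb R$, $C=D=\mathbb R_+$ and $c_0=1$.

(i) Take $S=X=\mathbb R$, $F(x)=\{-x\}$, $G(x)=\{x^2\}$ and $b=0$. The only feasible point is $0$. The first-order Studniarski set contains $(u,((a-1)u,0))$ for every $u$. So (10) with $c^*=1$ fails for all $a\ne1$.

(ii) By Assouad's theorem [2], for some $n$ there is $\xi:[0,1]\to\mathbb R^n$ with $\|\xi(t)-\xi(t')\|^2$ comparable to $|t-t'|$. Let $S=\xi([0,1])$, $F(\xi(t))=\{-t\}$, $G(\xi(t))=\{t\}$ and $a=0$. For each $b\in(0,1)$, the solution $\xi(b)$ is strict of order 2. The points $\xi(b\pm\tau^2)$ produce elements $(u_\pm,\pm(-1,1))$ of the second-order Studniarski set with $u_\pm\ne0$. Hence no $\lambda$ satisfies (13).

Finally, we show that the summability in $(H_m)$ cannot be essentially weakened, whatever the distribution of the perturbation.

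**Theorem 4.4** *Let $\dim X=\infty$, $m\ge2$, and let $E$ be an ellipsoid with semi-axes $r_1\ge r_2\ge\dots>0$. Suppose that either*

(i) *$m=2$ and $\sum_jr_j=\infty$; or*

(ii) *$\limsup_jj\,r_j^{m-1}>0$.*

*Then, for every Borel probability measure $\nu$ on $X$, there are a convex set $S\subseteq E$ and a convex function $f:S\to\mathbb R$ with the following property. For $\nu$-almost every $a$, the function $f+\langle a,\cdot\rangle$ attains its minimum on $S$ but has no local strict solution of order $m$.*

*Proof* A local strict solution of a convex problem is its only minimizer. So it suffices to find one minimizer without growth of order $m$.

(i) Passing to an equivalent measure, assume $\int\|a\|^2d\nu<\infty$. Put $\sigma_j:=(2^{-j}+\int a_j^2\,d\nu)^{1/2}$. Then $(\sigma_j)\in\ell^2$, so $(r_j/\sigma_j)\notin\ell^2$. Hence there are $t_j>0$ with $\sum t_j^2\le1$ and $\sum t_jr_j/\sigma_j=\infty$. Put

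$$\rho_j:=\min\{t_jr_j,\sigma_j\},\qquad p_j:=\rho_j/\sigma_j,\qquad S:=\{x\mid0\le x_j\le\rho_j\text{ for all }j\}\subseteq E.$$

Then $p_j\le1$ and $\sum p_j=\infty$.

By Fatou's lemma, for $\nu$-almost every $a$ the averages of $a_j^2/\sigma_j^2$ over $j\le n$, with weights $p_j$, have a finite lower limit. For such $a$ there is $\kappa$ such that the $p_j$ with $|a_j|\le\kappa\sigma_j$ have infinite sum.

Let $\zeta\in X$ have independent centered Gaussian coordinates with variances $\sigma_j^2$. For these indices $j$ and $0<\varepsilon\le1$, the event $|a_j+\zeta_j|\le\varepsilon\rho_j$ has probability at least $c(\kappa)\varepsilon p_j$, with $c(\kappa)>0$. By the Borel–Cantelli lemma, almost surely

$$\liminf_j|a_j+\zeta_j|/\rho_j=0 .$$

By Fubini's theorem, we can fix $\zeta$ for which this holds for $\nu$-almost every $a$.

Let $f:=\langle\zeta,\cdot\rangle$. The perturbed function has a minimizer with $x_j\in\{0,\rho_j\}$ for all $j$. Switching its $j$th coordinate moves it by $\rho_j\to0$ and costs $|a_j+\zeta_j|\rho_j$. So growth of order 2 fails.

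(ii) Choose $c>0$ and integers $N_i$, with $N_{i+1}\ge2N_i$, such that

$$N_i\,r_{2N_i}^{m-1}\ge c,\qquad\nu\{a\mid\|a^i\|>2^{-mi}\}\le2^{-i}.$$

Here $a^i$ is the projection of $a$ onto the block of coordinates $N_i<j\le2N_i$. This is possible by (ii), monotonicity of $(r_j)$, and the fact that the tails of each $a$ tend to zero. Put

$$\rho_i:=2^{-i}r_{2N_i},\qquad\eta_i:=2^{-mi}\rho_i/N_i .$$

Let $P_i$ be the set of vectors supported on the $i$th block with coordinates $\pm\rho_i/\sqrt{N_i}$. We assign random costs as in the Gumbel-max construction. Take independent standard exponential variables $\chi_x$, $x\in\bigcup_iP_i$, and set $g_i(x):=\eta_i\log\chi_x$ on $P_i$.

*Claim.* If $\|a^i\|\le2^{-mi}$, the following event has probability at least $1/151$. There are a minimizer $x$ of $g_i+\langle a,\cdot\rangle$ on $P_i$ and a point $x'\in P_i$ with $\|x'-x\|\ge\rho_i/7$ whose value exceeds the minimum by at most $\eta_i$.

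To prove it, let $\pi$ be the probability on $P_i$ proportional to $\exp(-\langle a,x\rangle/\eta_i)$. Under $\pi$ the coordinates are independent. The probabilities of the two signs of the $j$th coordinate have ratio $\exp(2^{mi+1}\sqrt{N_i}\,|a_j|)$. By Chebyshev's inequality, this ratio is at most $\exp4$ for at least three quarters of the indices. For those indices, each sign has probability at least $1/56$.

So, for any fixed $x\in P_i$, a sample $x'$ from $\pi$ differs from $x$ in an expected fraction at least $1/75$ of the coordinates. This fraction is therefore at least $1/150$ with probability at least $1/150$. Since $\|x'-x\|^2$ equals $4\rho_i^2$ times the fraction, the set $\mathcal F(x):=\{x'\in P_i\mid\|x'-x\|\ge\rho_i/7\}$ has $\pi(\mathcal F(x))\ge1/150$.

Up to an additive constant, $g_i(x)+\langle a,x\rangle=\eta_i\log T_x$, where the $T_x:=\chi_x/\pi(x)$ are independent exponential variables with rates $\pi(x)$. Condition on the minimizer being $x$. Then $T_x$ is exponential with rate $1$. By lack of memory, $\min_{x'\in\mathcal F(x)}T_{x'}-T_x$ is independent of $T_x$ and exponential with rate $\pi(\mathcal F(x))$. Hence, with probability at least $1/151$, some $x'\in\mathcal F(x)$ has $T_{x'}\le2T_x$. This proves the claim.

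For $\nu$-almost every $a$, we have $\|a^i\|\le2^{-mi}$ for all large $i$. The events in the claim are independent, so almost surely infinitely many of them occur. By Fubini's theorem, fix the $\chi_x$ so that this is true for $\nu$-almost every $a$.

Let $f_i\ge0$ be the convex envelope of $g_i-\min g_i$ on the cube $\operatorname{conv}P_i$. It agrees with $g_i-\min g_i$ at the vertices. Define

$$S:=\Big\{\sum_ix^i\ \Big|\ x^i\in\operatorname{conv}P_i,\ \sum_if_i(x^i)<\infty\Big\},\qquad f(x):=\sum_if_i(x^i).$$

Both are convex, and $S\subseteq E$ because $\sum_i\rho_i^2/r_{2N_i}^2\le1$.

Choose in each block a minimizing vertex $\bar x^i$, taking the one from the claim when the event occurs. Then $f_i(\bar x^i)\le2\rho_i\|a\|$. So $\bar x:=\sum_i\bar x^i$ lies in $S$ and minimizes $f+\langle a,\cdot\rangle$.

For infinitely many $i$, changing only the $i$th block moves $\bar x$ by a distance between $\rho_i/7$ and $2\rho_i$, at a cost of at most $\eta_i$. Since

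$$\frac{\eta_i}{\rho_i^m}=\frac{2^{-i}}{N_i\,r_{2N_i}^{m-1}}\le\frac{2^{-i}}c\to0,$$

growth of order $m$ fails at $\bar x$. □

For $m=2$, Theorems 4.2 and 4.4 show that $\sum r_j<\infty$ is necessary and sufficient. For $m>2$, they leave open the sequences with $jr_j^{m-1}\to0$ and $\sum r_j^{m-1}=\infty$. For power decay the answer is complete.

**Corollary 4.1** *Let $X=L^2(\mathbb T^d)$, $s>0$ and $m\ge2$. Consider the problems whose level sets are bounded in $H^s(\mathbb T^d)$. The following are equivalent.*

(i) *There is a Borel probability measure $\nu$ on $X$ such that, for each of these problems, all local weak efficient solutions with $(a,w_0)$ outside a negligible set have growth of order $m$.*

(ii) *$m>1+d/s$.*

*Proof* In the trigonometric basis, the unit ball of $H^s(\mathbb T^d)$ is an ellipsoid with $r_j$ comparable to $j^{-s/d}$. If $s(m-1)>d$, apply Theorem 4.2. Otherwise, apply Theorem 4.4(ii), with $Y=\mathbb R$ and $Z=\{0\}$. □
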